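\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\sign}{sign}

\title{Online Classification with Relaxed Benchmarks:\\ Short Proofs of the VC-Based Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montasser, Shetty and Zhivotovskiy showed that regret against several relaxed benchmarks is controlled by VC dimension and metric entropy. We prove their four main results from scratch, quoting no theorem from learning theory or empirical process theory. The largest simplification is for Gaussian smoothing. There, one Cauchy--Schwarz inequality and one union bound replace uniform convergence, Lipschitz estimates and two intermediate benchmarks, and they give a stronger bound. For output margins, a short splitting argument replaces the appeal to the Rudelson--Vershynin entropy theorem. One lemma yields all three lower bounds. The upper bounds for worst-case perturbations and for halfspaces keep their original arguments. We also correct the range of VC dimensions in the Gaussian lower bound.
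\end{abstract}

\noindent\textbf{Keywords:} online classification, relaxed benchmarks, Gaussian smoothing, VC dimension, fat-shattering dimension

\section{Introduction}

Regret in online binary classification is governed by the Littlestone dimension \cite{Lit,BPS}, which is infinite already for thresholds on an interval. Montasser, Shetty and Zhivotovskiy \cite{MSZ} avoid this obstacle by crediting a comparator only for examples that it classifies with room to spare. They treat three meanings of this phrase, and then the special case of halfspaces. Each time they run exponential weights on a finite set of experts, so the work lies in finding a small set. Two of their constructions rest on substantial theorems.
\begin{itemize}
\item For \emph{Gaussian smoothing}, their longest proof, they show that smoothed classifiers are Lipschitz and round instances to a fine net. At each net point they replace the Gaussian by a finite sample, using the optimal uniform convergence theorem for VC classes. The standard proof of that theorem applies chaining to a packing bound.
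\item For \emph{output margins}, they count experts with the $\ell_\infty$ entropy theorem of Rudelson and Vershynin \cite{RV}, which is deduced from a covering theorem in a Lorentz norm.
\end{itemize}

\begin{framed}
\noindent Our goal is to obtain the same guarantees, with no loss in any parameter, from two elementary facts: the exponential weights bound and Pajor's inequality for the number of shattered sets. Both are proved in Appendix~\ref{app}.
\end{framed}

\paragraph{Notation and Preliminaries.}
Instances lie in a metric space $(\cX,\rho)$ with closed balls $B(x,r)$. We write $N(r)$ for the least size of an $r$-cover of $\cX$, assumed finite. Labels are $\pm1$, $\sign(0)=1$, and $\log$ is the natural logarithm. For a real-valued class $\cF$, $\vc(\cF)$ is the pseudo-dimension, and $\fat_\cF(\tau)$ is the largest size of a set shattered with margin $\tau$ around some choice of levels. Dimensions are taken to be at least $1$. As usual with Sauer-type estimates on $n$ points, a dimension exceeding $n$ is to be replaced by $n$.

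A \emph{benchmark} consists of a family of comparators, each of which \emph{accepts} certain examples $(x,y)$. Given $(x_t,y_t)_{t=1}^T$, let $\OPT$ be the minimum, over comparators, of the number of examples not accepted, and put
\[
\Reg=\sum_{t=1}^T\Prb(\hat y_t\ne y_t)-\OPT .
\]
A finite set $\cG\subseteq\{\pm1\}^\cX$ is a \emph{one-sided cover} if for every comparator some $g\in\cG$ satisfies $g(x)=y$ on all examples that the comparator accepts. This is the notion of cover used in \cite{MSZ}. Exponential weights over a one-sided cover guarantees, on every sequence,
\begin{equation}\label{eq:hedge}
\Reg\le\sqrt{\tfrac12T\log|\cG|}
\end{equation}
(Lemma~\ref{lem:hedge}). A binary class of VC dimension at most $v$ has at most
\begin{equation}\label{eq:sauer}
(em/v)^v
\end{equation}
patterns on any list of $m\ge v$ points (Lemma~\ref{lem:pajor}). Lower bounds are stated in terms of
\[
\Psi_T(v,n)=\tfrac19\min\Big\{T,\ \sqrt{Tv\log(en/v)}\Big\}.
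\]
The minimum with $T$, implicit in \cite{MSZ}, is needed because $\Reg\le T$.

\section{Our Contributions}

We follow the numbering of the main results in \cite{MSZ}. Each upper bound asserts the existence of a learner. Each lower bound asserts that every randomized learner has that much regret on some sequence.

\subsection*{Main Result I: Worst-Case Perturbations.}
A classifier $h\in\cH\subseteq\{\pm1\}^\cX$ accepts $(x,y)$ if $h\equiv y$ on $B(x,\gamma)$.
\begin{framed}
\noindent\textbf{Theorems~\ref{thm:pert} and~\ref{thm:pertlow}.} With $v=\vc(\cH)$, one can achieve
$\Reg\le\sqrt{\tfrac12Tv\log(eN(\gamma)/v)}$.
For every $v\le N(2\gamma)$, some class of VC dimension $v$ forces $\Reg\ge\Psi_T(v,N(2\gamma))$.
\end{framed}
\noindent These are Theorems 2 and 3 of \cite{MSZ}. Their upper bound takes three lines once \eqref{eq:hedge} and \eqref{eq:sauer} are known. We keep that argument and do not claim to improve on it.

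\subsection*{Main Result II: Gaussian Smoothing.}
Let $\cX\subseteq\R^d$ carry the Euclidean metric, and let $\cH$ be a class of measurable classifiers on $\R^d$. Put $\bar h(x)=\E\,h(x+\sigma z)$, where $z$ is a standard Gaussian vector. Now $h$ accepts $(x,y)$ if $y\bar h(x)>\eps$. We assume $0<\eps<1$, since $\OPT=T$ for larger $\eps$.
\begin{framed}
\noindent\textbf{Theorems~\ref{thm:gauss} and~\ref{thm:gausslow}.} With $v=\vc(\cH)$, for \emph{every} $r>0$ one can achieve
\[
\Reg\le\sqrt{Tv\Big(\log\frac{30N(r)}{\eps^2}+\frac{r^2}{\sigma^2}\Big)} .
\]
For $\cX=[0,1]$ and $\eps<1/2$, a class of thresholds forces $\Reg\ge\Psi_T(1,N(4\sigma\eps))$.
\end{framed}
\noindent The choice $r=\sqrt{\pi/32}\,\sigma\eps$ gives $\sqrt{Tv\log(30eN(r)/\eps^2)}$. This is the bound of \cite[Theorem 4]{MSZ}, with $30$ for its unspecified constant, attained by a simpler learner. Coarser scales give more. On the unit ball, $r=\sigma$ gives the bound
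\[
\sqrt{Tv\big(d\log(1+2/\sigma)+\log(30e/\eps^2)\big)},
\]
in which $\log(1/\eps)$ is no longer multiplied by $d$. The choice $r=1$ removes $d$ altogether. On $[0,1]$, with $v=1$, $r=\sigma\le1$ and $T\ge\log(eN(4\sigma\eps))$, the upper and lower bounds match up to an absolute constant.

Theorem 8 of \cite{MSZ} goes beyond their Main Result II by asserting a lower bound for all $v\le N(4\sigma\eps)$. That range is too large (Remark~\ref{rem:false}), and we prove the bound in a smaller one.

\subsection*{Main Result III: Output Margins.}
Let $\cF\subseteq[-1,1]^\cX$ consist of $L$-Lipschitz functions, with $L>0$ and $0<\gamma<1$. A function $f$ accepts $(x,y)$ if $yf(x)>\gamma$. Fix a $\gamma/(2L)$-cover $\cZ$ of size $n=N(\gamma/(2L))$. Let $G_0$ be the logarithm of the number of sign patterns of $\cF$ on $\cZ$. Let $G_{\gamma/4}$ be the logarithm of its $\ell_\infty$ covering number on $\cZ$ at scale $\gamma/4$.
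\begin{framed}
\noindent\textbf{Theorems~\ref{thm:margin} and~\ref{thm:marginlow}.} One can achieve $\Reg\le\sqrt{\tfrac12T\min\{G_0,G_{\gamma/4}\}}$. For $v=\vc(\cF)$, any integer $k\ge1$ and $D=\fat_\cF(\gamma/(32k))$,
\begin{equation}\label{eq:entropy}
G_0\le v\log\frac{en}{v},\qquad G_{\gamma/4}\le2D\log^{1+1/k}\Big(\frac{34ekn}{\gamma D}\Big).
\end{equation}
For every $v\le N(2\gamma/L)$, some such class of pseudo-dimension $v$ forces $\Reg\ge\Psi_T(v,N(2\gamma/L))$.
\end{framed}
\noindent Taking $k=\lceil1/\alpha\rceil$ gives the $\log^{1+\alpha}$ estimate of \cite[Theorem 9]{MSZ}. The lower bound holds in every metric space. It contains their Theorem 10, which concerns $[0,1]$ at the coarser scale $\sqrt{32/\pi}\,\gamma/L$.

\subsection*{Main Result IV: Halfspaces.}
Let $\cX\subseteq\R^d$, and suppose that $\|x\|\le B$ on $\cX$ for some norm. A vector $w$ of dual norm $\|w\|_\star=1$ accepts $(x,y)$ if $y\langle w,x\rangle>\gamma$.
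\begin{framed}
\noindent\textbf{Theorem~\ref{thm:half}.} One can achieve $\Reg\le\sqrt{\tfrac12Td\log(1+2B/\gamma)}$.
\end{framed}
\noindent This is \cite[Theorem 11]{MSZ}. We include their short argument for completeness.

\section{Discussion and Related Work}

\paragraph{Smoothed Online Learning.}
Our Gaussian proof combines known tools. The packing estimate is Dudley's random sampling argument \cite{Dud}. Mixing distributions over a net, at the price of entropy plus squared radius, is familiar from Yang and Barron \cite{YB}. Exponential weights over a net in $L_1(\mu)$ is the basic algorithm of smoothed online learning \cite{Hag,HRS}. That model was extended to $\chi^2$ and other divergences in \cite{BP}, and to general domination by a base measure in \cite{BK,BSR}. The closest statement is in Blanchard, Shetty and Rakhlin \cite[Section 3.1]{BSR}: a net for the base measure is a net for all the distributions it dominates. In their setting an approximation error $\eps$ costs $\eps T$ in regret. Our observation is that the margin in the Gaussian benchmark absorbs this error completely, so the packing bound alone proves the theorem. Appendix A of \cite{MSZ} also uses smoothed online learning, but for different benchmarks.

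\paragraph{Scale-Sensitive Entropy.}
Counting shattered sets goes back to Pajor \cite{Paj} and, for real-valued classes, to Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}. The doubly exponential recursion in Lemma~\ref{lem:sign} is that of Rudelson and Vershynin's separation lemma \cite[Lemma 3.3]{RV}. They apply it to the cardinalities of parts of a separated set. We apply it directly to numbers of shattered sets, which dispenses with the Lorentz norm, the choice of a separating coordinate and the return to $\ell_\infty$. Using these numbers to complete partial classifiers is an idea of Alon, Hanneke, Holzman and Moran \cite{AHHM}. Recent work also derives covering bounds from partial classes \cite{AMMSW,AHMW}. We claim no new entropy estimate.

\paragraph{Lower Bounds.}
The blocks of random labels are due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Products of thresholds were used by Haghtalab, Roughgarden and Shetty \cite{HRS} and then in \cite{MSZ}. We run this argument once for all benchmarks, and we obtain the margin case directly, without passing through Gaussian smoothing.

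\section{Competing under Worst-Case Perturbations}

\begin{thm}\label{thm:pert}
For the perturbation benchmark with $v=\vc(\cH)$, some learner has $\Reg\le\sqrt{\tfrac12Tv\log(eN(\gamma)/v)}$ on every sequence.
\end{thm}

\begin{proof}
Let $\phi$ send each point to a nearest point of a smallest $\gamma$-cover. If $h$ accepts $(x,y)$, then $h(\phi(x))=y$. So $\{h\circ\phi:h\in\cH\}$ is a one-sided cover. By \eqref{eq:sauer} it has at most $(eN(\gamma)/v)^v$ members. Apply \eqref{eq:hedge}.
\end{proof}

\begin{thm}\label{thm:pertlow}
For $1\le v\le n=N(2\gamma)$, some class of VC dimension $v$ forces $\Reg\ge\Psi_T(v,n)$ for the perturbation benchmark.
\end{thm}

We use a lemma that applies to any benchmark.

\begin{lem}\label{lem:low}
Let $1\le v\le n$ and $q=\lfloor n/v\rfloor$, and let $x_{ij}\in\cX$ for $1\le i\le v$, $1\le j\le q$. Suppose that for every $\theta\in\{0,\dots,q\}^v$ some comparator accepts all the examples $(x_{ij},\sign(j-\theta_i-\frac12))$. Then every learner has $\Reg\ge\Psi_T(v,n)$ on some sequence.
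\end{lem}

\begin{proof}
Put $b=\lfloor\log_2(q+1)\rfloor\ge1$. Binary search for each $\theta_i$ in $\{0,\dots,2^b-1\}$ asks for the labels of $vb$ points in all, and every string of answers is consistent with some $\theta$. Split the horizon into $J=\min\{T,vb\}$ blocks, each of length at least $T/(2J)$. Throughout a block, present the next queried point with independent uniform labels. Then answer the query with a majority label of that block.

The learner errs $T/2$ times in expectation. Some comparator accepts all the answers, so it pays at most $(m-|S|)/2$ on a block of length $m$ with label sum $S$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{m/3}$. Hence $\E\,\Reg\ge\sqrt{JT/24}$. Finally, $n/v<q+1<2^{b+1}$ gives $\log(en/v)\le3b$, and $\sqrt{72}<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pertlow}]
Fewer than $n$ points never form a $2\gamma$-cover, so we can greedily choose $v\lfloor n/v\rfloor$ points $x_{ij}$ at pairwise distances greater than $2\gamma$. Their $\gamma$-balls are disjoint. Let $h_\theta$ equal $-1$ on the balls $B(x_{ij},\gamma)$ with $j\le\theta_i$, and $+1$ elsewhere. This class shatters $\{x_{11},\dots,x_{v1}\}$. A shattered set lies in the balls and has at most one point for each $i$, because the negative sets for a fixed $i$ are nested. So the VC dimension is $v$, and Lemma~\ref{lem:low} applies.
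\end{proof}

\section{Competing under Gaussian Smoothing}

\begin{thm}\label{thm:gauss}
Let $v=\vc(\cH)$, $r>0$ and $K=N(r)e^{r^2/\sigma^2}$. For the Gaussian benchmark, Algorithm 1 has $\Reg\le\sqrt{Tv\log(30K/\eps^2)}$ on every sequence.
\end{thm}

Write $P_x$ for the law of $x+\sigma z$ and $p_x$ for its density.

\begin{framed}
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $\mu$ be the average of $P_c$ over the points $c$ of a smallest $r$-cover of $\cX$.
\item With $\delta=\eps^2/(4K)$, take a maximal $\cH_0\subseteq\cH$ whose distinct members satisfy $\mu(g\ne g')>\delta$.
\item Run exponential weights over the classifiers $\sign\bar g$, $g\in\cH_0$.
\end{enumerate}
\end{framed}

\paragraph{High-Level Strategy.}
A set that is small under $\mu$ is small under every $P_x$. Hence one net in $L_1(\mu)$ approximates all smoothed classifiers at all instances. The net is small because a short random sample tells its members apart.

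\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{The experts form a one-sided cover.} Given $x\in\cX$, take a cover point $c$ within distance $r$. Completing the square gives $p_x^2/p_c=e^{\|x-c\|^2/\sigma^2}p_{2x-c}$. By Cauchy--Schwarz, every measurable set $A$ satisfies
\[
P_x(A)^2\le P_c(A)\int\frac{p_x^2}{p_c}\le e^{r^2/\sigma^2}P_c(A)\le K\mu(A).
\]
By maximality, each $h\in\cH$ has some $g\in\cH_0$ with $\mu(h\ne g)\le\delta$. Then, for all $x\in\cX$,
\[
|\bar h(x)-\bar g(x)|\le2P_x(h\ne g)\le2\sqrt{K\delta}=\eps .
\]
So $y\bar h(x)>\eps$ implies $\sign\bar g(x)=y$.

\emph{There are few experts.} Let $k=\lceil4/\delta\rceil\le17K/\eps^2$. Suppose that $M=(3k^2)^v$ members of $\cH$ pairwise disagree with $\mu$-probability greater than $\delta$. Draw $m=vk^2$ independent points from $\mu$. By \eqref{eq:sauer} there are at most $(ek^2)^v<M$ patterns on the sample, so two of these members always agree on it. Yet by the union bound this event has probability at most
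\[
M^2e^{-\delta m}\le(9k^4e^{-4k})^v\le(9e^{-4})^v<1,
\]
where we used $ke^{-k}\le e^{-1}$. This contradiction shows that $\cH_0$ exists and that $|\cH_0|<(3k^2)^v\le(30K/\eps^2)^{2v}$. Apply \eqref{eq:hedge}.
\end{proof}

\begin{thm}\label{thm:gausslow}
Let $\cX=[0,1]$, $0<\eps<1/2$ and $n=N(4\sigma\eps)=\lceil1/(8\sigma\eps)\rceil$. If $v=1$, or if $32v^2\sigma^2\log(12/\eps)\le1$, then some class of VC dimension $v$ forces $\Reg\ge\Psi_T(v,n)$ for the Gaussian benchmark.
\end{thm}

\begin{proof}
Either hypothesis implies $v\le n$. Cut $\R$ at $1/v,\dots,(v-1)/v$ into intervals $I_1,\dots,I_v$. For $j\le q=\lfloor n/v\rfloor$ put $x_{ij}=(i-\frac34)/v+4\sigma\eps(j-1)$. Since $q-1\le(n-1)/v<1/(8\sigma\eps v)$, this point lies in $[(i-\frac34)/v,(i-\frac14)/v]$. On $I_i$ define
\[
h_\theta(u)=\sign(u-\tau_i),\qquad \tau_i=x_{i1}+4\sigma\eps(\theta_i-\tfrac12).
\]
As in Theorem~\ref{thm:pertlow}, the VC dimension is $v$. Let $y=\sign(j-\theta_i-\frac12)$, so that $y(x_{ij}-\tau_i)\ge2\sigma\eps$. By concavity of $t\mapsto\Prb(|z|\le t)$,
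\[
y\,\E\sign(x_{ij}+\sigma z-\tau_i)\ge\Prb(|z|\le2\eps)\ge2\eps\,\Prb(|z|\le1)>4\eps/3 .
\]
The left side differs from $y\bar h_\theta(x_{ij})$ by at most $2\Prb(x_{ij}+\sigma z\notin I_i)$. This is zero if $v=1$, and otherwise it is at most $4e^{-1/(32v^2\sigma^2)}\le\eps/3$. So $h_\theta$ accepts $(x_{ij},y)$, and Lemma~\ref{lem:low} applies.
\end{proof}

\begin{rem}\label{rem:false}
Some restriction on $v$ is necessary, because smoothing mixes neighboring intervals. Take $\sigma=1$ and $m=\lceil\eps^{-1/2}\rceil$. Any measurable $h$ with $|h|\le1$ has $|\bar h''|\le\E|z^2-1|\le2$. Round its smoothed values $\bar h(0),\bar h(1/m),\dots,\bar h(1)$ to multiples of $\eps$ and interpolate linearly. The result is within $\eps/2+1/(4m^2)<\eps$ of $\bar h$ on $[0,1]$. The signs of these interpolants form a one-sided cover of size at most $(3/\eps)^{m+1}$. Thus \emph{every} class admits regret $O(\sqrt{T\eps^{-1/2}\log(1/\eps)})$. As $\eps\to0$, this rules out the bound $\Omega(\sqrt{T/\eps})$ that \cite[Theorem 8]{MSZ} asserts for $v=\lfloor n/2\rfloor$.
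\end{rem}

\section{Competing under an Output Margin}

\begin{thm}\label{thm:margin}
For the margin benchmark, some learner has $\Reg\le\sqrt{\tfrac12T\min\{G_0,G_{\gamma/4}\}}$ on every sequence, and the estimates \eqref{eq:entropy} hold.
\end{thm}

\paragraph{High-Level Strategy.}
Only the estimate for $G_{\gamma/4}$ needs work. To record the sign of $f(w)$ when $|f(w)|>\tau$, we may split the class at any level in $[-\tau,\tau]$. Among $2k$ equally spaced levels, one barely increases a suitable power of the number of shattered sets.

\begin{lem}\label{lem:sign}
Let $\cF$ be a class of real functions on a set $W$ of $m$ points. Let $\tau>0$, and let $k\ge1$ and $1\le D\le m$ be integers with $\fat_\cF(\tau/(2k))\le D$. Put $\Lambda=\log(2ekm/D)$. Then $\cF$ can be partitioned into at most $\exp(2D\Lambda^{1+1/k})$ cells so that no two functions $f,f'$ in one cell have $f(w)>\tau$ and $f'(w)<-\tau$ at any $w$.
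\end{lem}

\begin{proof}
Let $a_j=(j-k)\tau/k$ for $1\le j\le2k$. Regard $f$ as a partial classifier on the pairs $(w,j)$ with $j<2k$. Its value is $-1$ if $f(w)\le a_j$, is $+1$ if $f(w)>a_{j+1}$, and is undefined otherwise. For $V\subseteq\cF$, let $s(V)$ count the sets of pairs that $V$ shatters. Such a set cannot use a point $w$ twice, and its points are shattered with margin $\tau/(2k)$. Thus $s(\cF)\le e^{D\Lambda}$ by Lemma~\ref{lem:pajor}(b).

Set $p=(\log_2(2m/D))^{1/k}\ge1$ and $\lambda=2^{-p^k}=D/(2m)$. For nonempty $V\subseteq\cF$ and $w\in W$, consider the numbers in $[0,1]$
\[
l_j=\frac{s(\{f\in V:f(w)\le a_j\})}{s(V)},\qquad
u_j=\frac{s(\{f\in V:f(w)>a_j\})}{s(V)} .
\]
Lemma~\ref{lem:pajor}(a) gives $l_j+u_{j+1}\le1$. We claim that $l_j^p+u_j^p\le1+\lambda$ for some $j$. If not, all the numbers $l_j^p$ and $u_j^p$ exceed $\lambda$, and for $j<2k$,
\[
u_{j+1}\le1-l_j^p<u_j^p,\qquad l_j\le1-u_{j+1}^p<l_{j+1}^p .
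\]
Iterating gives $u_{2k}^p\le u_{k+1}^{p^k}$ and $l_1^p\le l_k^{p^k}$. One of $u_{k+1},l_k$ is at most $1/2$, so one of $u_{2k}^p,l_1^p$ is at most $\lambda$. This contradiction proves the claim.

Start from the single cell $\cF$. For each $w$ in turn, split every current cell at a level $a_j\in[-\tau,\tau]$ given by the claim, discarding empty parts. The final partition has the required property. Each point $w$ multiplies the sum of $s(V)^p$ over the cells by at most $1+\lambda$, and every cell has $s(V)\ge1$. So there are at most $e^{D/2+pD\Lambda}$ cells. It remains to note that $\Lambda\ge1$ and $p\le(\Lambda/\log2)^{1/k}\le\frac32\Lambda^{1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $\phi$ send each point to a nearest point of $\cZ$. If $yf(x)>\gamma$, then $yf(\phi(x))>\gamma/2$. Hence the classifiers $\sign(g\circ\phi)$ form a one-sided cover, whether $g$ ranges over $\cF$ or over a $\gamma/4$-cover of $\cF$ on $\cZ$. Now \eqref{eq:hedge} gives the regret bound and \eqref{eq:sauer} gives the bound on $G_0$.

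Let $A$ be the set of multiples of $\gamma/8$ in $[-1,1]$, so $|A|\le17/\gamma$. Apply Lemma~\ref{lem:sign} with $\tau=\gamma/16$ to the functions $(z,a)\mapsto f(z)-a$ on $\cZ\times A$. Their fat-shattering dimension is at most that of $\cF$, since a shattered set cannot use a point $z$ twice. If $f(z)-f'(z)>\gamma/4$, then some $a\in A$ has $f'(z)+\tau<a<f(z)-\tau$, so $f$ and $f'$ lie in different cells. One function from each cell therefore gives a $\gamma/4$-cover, which proves \eqref{eq:entropy}.
\end{proof}

\begin{thm}\label{thm:marginlow}
For $1\le v\le n=N(2\gamma/L)$, some $L$-Lipschitz class $\cF\subseteq[-1,1]^\cX$ of pseudo-dimension $v$ forces $\Reg\ge\Psi_T(v,n)$ for the margin benchmark.
\end{thm}

\begin{proof}
Greedily choose $v\lfloor n/v\rfloor$ points $x_{ij}$ at pairwise distances greater than $2\gamma/L$. Pick $a\in(\gamma,1]$ such that these distances still exceed $2a/L$. Define $h_\theta$ as in Theorem~\ref{thm:pertlow}, with balls of radius $a/L$, and put
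\[
f_\theta=\psi h_\theta,\qquad \psi(x)=\max\{0,\ a-L\min_{i,j}\rho(x,x_{ij})\}.
\]
If $f_\theta(x)f_\theta(x')\ge0$, then $|f_\theta(x)-f_\theta(x')|=|\psi(x)-\psi(x')|\le L\rho(x,x')$. Otherwise $x,x'$ lie in balls with distinct centers $c,c'$, and
\[
|f_\theta(x)-f_\theta(x')|=2a-L\rho(x,c)-L\rho(x',c')\le L\rho(x,x').
\]
The only possible values at $x$ are $\pm\psi(x)$. So the pseudo-dimension is the VC dimension of $\{h_\theta\}$ on $\{\psi>0\}$, which is $v$. Since $\psi(x_{ij})=a>\gamma$, Lemma~\ref{lem:low} applies.
\end{proof}

\section{The Case of Halfspaces}

\begin{thm}\label{thm:half}
For the halfspace benchmark, some learner has $\Reg\le\sqrt{\tfrac12Td\log(1+2B/\gamma)}$ on every sequence.
\end{thm}

\begin{proof}
Take a maximal subset of the dual unit sphere with pairwise $\|\cdot\|_\star$-distances greater than $\beta=\gamma/B$. The $\beta/2$-balls around its points are disjoint and lie in a ball of radius $1+\beta/2$, so it has at most $(1+2/\beta)^d$ points. Each unit vector $w$ is within $\beta$ of one of them, say $w'$, and then $y\langle w,x\rangle>\gamma$ implies $y\langle w',x\rangle>0$. These halfspaces form a one-sided cover. Apply \eqref{eq:hedge}.
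\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}

Both lemmas and their proofs are classical.

\begin{lem}[see {\cite[Theorem 2.2]{CL}}]\label{lem:hedge}
Let $\cG$ be a one-sided cover and $\eta=\sqrt{8\log|\cG|/T}$. Let $M_t(g)$ count the mistakes of $g$ in the first $t$ rounds. The learner that predicts $g(x_t)$, with $g\in\cG$ drawn with probability proportional to $e^{-\eta M_{t-1}(g)}$, satisfies \eqref{eq:hedge}.
\end{lem}

\begin{proof}
Some $g\in\cG$ has $M_T(g)\le\OPT$, which settles the case $|\cG|=1$. Otherwise let $W_t=\sum_ge^{-\eta M_t(g)}$ and $\pi_t=\Prb(\hat y_t\ne y_t)$. Then
\[
\log(W_t/W_{t-1})=\log(1-\pi_t+\pi_te^{-\eta})\le-\eta\pi_t+\eta^2/8
\]
by Taylor's formula, since the second derivative in $\eta$ has the form $u(1-u)\le1/4$. Sum over $t$ and use $W_0=|\cG|$ and $W_T\ge e^{-\eta\OPT}$. This gives $\Reg\le\eta^{-1}\log|\cG|+\eta T/8$, which is \eqref{eq:hedge}.
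\end{proof}

\begin{lem}[\cite{Sau,She,Paj}]\label{lem:pajor}
Let $V$ be a family of partial maps from an $m$-point set $W$ to $\{\pm1\}$. Say that $V$ shatters $S\subseteq W$ if every pattern in $\{\pm1\}^S$ is the restriction of a member of $V$, and let $s(V)$ count the shattered sets.
\begin{enumerate}
\item[(a)] For $w\in W$ and $V^\pm=\{f\in V:f(w)=\pm1\}$, we have $s(V^-)+s(V^+)\le s(V)$.
\item[(b)] If all shattered sets have size at most $v$, where $1\le v\le m$, then $s(V)\le(em/v)^v$.
\item[(c)] If all members of $V$ are total, then $|V|\le s(V)$. In particular, \eqref{eq:sauer} holds.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A set $S$ shattered by $V^-$ or $V^+$ omits $w$ and is shattered by $V$. If both shatter $S$, then $V$ also shatters $S\cup\{w\}$.

(b) We have $\sum_{i\le v}\binom mi\le(m/v)^v(1+v/m)^m\le(em/v)^v$.

(c) A single map shatters the empty set. If $|V|\ge2$, apply (a) at a point where two members differ and use induction on $|V|$.
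\end{proof}

\end{document}
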